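# Nonlinear statistics of the classical random matrix ensembles: a nearly optimal lower bound under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric function expansions give the exact average of a monomial of degree $n$ in the eigenvalues of a classical random matrix in $\exp(O(\sqrt n))$ steps. Assuming the randomized exponential time hypothesis, we show that no exact algorithm can lower the exponent $1/2$ in the worst case. This holds for $\beta=1,2,4$ and for the Gaussian weight, the Laguerre weight and the Jacobi weight of chaotic cavities, with the matrix dimensions as part of the input. The same bound holds for averages of products of traces, which we also prove to be #P-hard without any hypothesis.

## I. Introduction

The eigenvalues of an invariant ensemble of $N\times N$ matrices have a joint density proportional to

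$$\prod_{i<j}|T_i-T_j|^\beta\prod_{i=1}^N\omega(T_i).$$

We take $\beta\in\{1,2,4\}$, write $\theta=\beta/2$, and consider three weights:

$$\begin{aligned}
\omega(x)&=e^{-x^2/2}, && x\in\mathbb R &&\text{(Gaussian)},\\
\omega(x)&=x^{\alpha-1}e^{-x}, && x>0 &&\text{(Laguerre)},\\
\omega(x)&=x^{\alpha-1}, && 0<x<1 &&\text{(Jacobi)}.
\end{aligned}$$

Here $\alpha=\theta(N'-N+1)$ for an integer $N'\ge N$. The Laguerre weight describes Wishart matrices built from $N\times N'$ data. The Jacobi weight describes the transmission eigenvalues of a chaotic cavity with $N$ and $N'$ channels in its leads. For the Gaussian weight we set $N'=N$. We call these the *nine ensembles*.

Let $\lambda$ be a partition of $n$ with $\ell=\ell(\lambda)$ parts. The two basic nonlinear averages are

$$M_\lambda=\langle T_1^{\lambda_1}\cdots T_\ell^{\lambda_\ell}\rangle\quad(\ell\le N),\qquad
W_\lambda=\Big\langle\prod_{j=1}^{\ell}\sum_{i=1}^N T_i^{\lambda_j}\Big\rangle .$$

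Both are rational numbers. To *compute* one of them means to output the exact fraction, given $\lambda,N,N'$ in unary.

Luque and Vivo [1], extending [2], gave two formulas for $M_\lambda$. The first, for $\beta=2$, is a sum of $N!$ determinants. The second, for the Jacobi weight, is a sum over partitions of $n$ whose length does not grow with $N$. Related expansions appear in [3,4]. Methods of the second kind cost $\exp(O(\sqrt n))$ in all nine ensembles (Appendix B). For a single trace there are far shorter formulas, such as those in [4,5], so one may hope for a much better general method.

We show that little room is left. The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $r$ variables in time $O(e^{\delta r})$ [6,8]. Randomized algorithms may err with probability at most $1/3$.

**Theorem 1.** *Assume rETH. There is a constant $c$ with the following property. In each of the nine ensembles, no randomized algorithm computes $M_\lambda$, and none computes $W_\lambda$, on all inputs with $\ell(\lambda)\le N$ in time*

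$$\exp\!\big(s\,2^{-c\sqrt{\log s}}\big)\,(n+N')^{O(1)},\qquad s=\max(N,\lambda_1). \tag{1}$$

*In particular, for every $\varepsilon>0$, the running times*

$$\exp(n^{1/2-\varepsilon})\,(n+N')^{O(1)}\qquad\text{and}\qquad \exp(N^{1-\varepsilon})\,(n+N')^{O(1)}$$

*are impossible. For the Jacobi weight, the first of these is impossible even for symmetric cavities, $N'=N$.*

Thus, under rETH, the exponents in both $\exp(O(n^{1/2}))$ and $N!=\exp(N^{1+o(1)})$ are optimal. For products of traces we also obtain a statement that needs no randomness.

**Theorem 2.** *In each of the nine ensembles, computing $W_\lambda$ is #P-hard under polynomial-time Turing reductions. Under the deterministic exponential time hypothesis, no deterministic algorithm computes it in time $\exp(n^{1/3-\varepsilon})(n+N')^{O(1)}$ for any $\varepsilon>0$.*

In the Gaussian unitary case, Wick's formula interprets the coefficient of $N^F$ in $W_\lambda$. It counts the pairings of half-edges at vertices of degrees $\lambda_1,\dots,\lambda_\ell$ that produce $F$ faces, with disconnected surfaces allowed. These numbers are therefore #P-hard, and under rETH they cannot be computed in time $\exp(n^{1/2-\varepsilon})$. This limits any extension of the Harer–Zagier formula [5] to many vertices.

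We know of no earlier lower bound for $M_\lambda$ or $W_\lambda$. The closest results concern other quantities: characters of the symmetric group [9], graph moments of Wigner tensors [10], and numerical matching between two intervals [11]. Hardness of characters does not by itself settle our question, because each of our averages is one particular sum over all partitions.

A sharp exponent also requires an economical reduction, which turns a formula with $m$ clauses into a partition of size $m^{2+o(1)}$. The reduction of Ikenmeyer, Pak and Panova [9] suppresses cancellations by multiplying the parts by about the number of rows. We borrow that device for Theorem 2, but it is too expensive for Theorem 1, where we control cancellations modulo 2 instead.

Section II encodes a formula in one coefficient of an even power of the Vandermonde determinant. Section III recovers that coefficient from Jacobi and Laguerre averages, and Section IV from Gaussian averages. The theorems are proved in Section V, and Section VI lists open questions. Appendix A contains the combinatorial construction, and Appendix B the upper bounds.

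## II. A hard coefficient of the even powers of the Vandermonde determinant

Write $\Delta=\prod_{1\le i<j\le k}(x_j-x_i)$. Throughout the paper,

$$\kappa=1\ \text{ if }\beta=2,\qquad \kappa=2\ \text{ if }\beta=1\text{ or }4.$$

A *formula* is a 3-CNF formula in which each clause involves exactly three distinct variables and each variable occurs. This is no restriction. Tautologies and unused variables can be deleted, and a short clause $Z$ can be replaced by $(Z\vee x)\wedge(Z\vee\neg x)$ for an existing variable $x$.

We need two ingredients.

- **The identities of Heine and de Bruijn** [13]. Let $h_0,h_1,\dots$ be indeterminates, and let $\mathcal H$ be the linear map $x_1^{r_1}\cdots x_k^{r_k}\mapsto h_{r_1}\cdots h_{r_k}$. Then

$$\frac{\mathcal H(\Delta^2)}{k!}=\det(h_{i+j})_{0\le i,j<k},\qquad
\frac{\mathcal H(\Delta^4)}{k!}=\operatorname{Pf}\big((j-i)h_{i+j-1}\big)_{0\le i,j<2k}. \tag{2}$$

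- **Numerical matching with small entries.** For sets of integers $A,B$ and a multiset $C$, let $\mathcal N(A,B,C)$ be the number of bijections $\pi:A\to B$ whose sums $a+\pi(a)$ form the multiset $C$. The following is proved in Appendix A.

**Proposition 1.** *From a formula with $m$ clauses one can construct, in deterministic polynomial time, an integer $K$ with $m\le K\le m\,2^{O(\sqrt{\log m})}$, sets $A,B\subseteq\{0,\dots,K-1\}$ and a multiset $C$ with entries in $\{0,\dots,2K-2\}$, such that:*

1. *$|A|=|B|=|C|$ is even, and $\sum C=\sum A+\sum B$;*
2. *$\mathcal N(A,B,C)$ is the number of satisfying assignments.*

Given such $A,B,C$, put $k=2K$ and

$$U=\{2a:a\in A\}\cup\{2b+1:b\in B\}\subseteq\{0,\dots,k-1\}.$$

Let $v$ be the list containing $2i$ once for each $i\in\{0,\dots,k-1\}\setminus U$, and $2c+1$ twice for each entry $c$ of $C$. It has $k$ entries, all in $[0,2k-2]$, and their sum is $k(k-1)$. Let $v^!$ be the product of the factorials of its multiplicities, and set

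$$V_\kappa=[x_1^{\kappa v_1}\cdots x_k^{\kappa v_k}]\,\Delta^{2\kappa}.$$

**Proposition 2.** *For $\kappa=1,2$ the quotient $V_\kappa/v^!$ is an integer, and*

$$\boxed{\;V_\kappa/v^!\equiv\mathcal N(A,B,C)\pmod 2\;}\tag{3}$$

*Proof.* The polynomial $\Delta^{2\kappa}$ is symmetric, and $v$ has $k!/v^!$ rearrangements. So $V_\kappa/v^!$ is the coefficient of $\prod_i h_{\kappa v_i}$ in the corresponding right-hand side of (2).

Let $\kappa=1$. A permutation and its inverse give the same monomial in the determinant, so only involutions survive modulo 2. An involution $\sigma$ gives

$$\prod_{\sigma(i)=i}h_{2i}\prod_{i<\sigma(i)}h_{i+\sigma(i)}^2 .$$

Here $h_{2i}$ has odd exponent exactly when $\sigma(i)=i$. This monomial therefore equals $\prod_i h_{v_i}$ if and only if $\sigma$ fixes the complement of $U$ and pairs up $U$ with sums $2c+1$, $c\in C$. These sums are odd, so each pair has the form $\{2a,2b+1\}$. Such involutions are counted by $\mathcal N(A,B,C)$.

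Let $\kappa=2$. Modulo 2, the only nonzero entries of the Pfaffian join an even index $2i$ to an odd index $2j+1$, and they equal $h_{2(i+j)}$. The Pfaffian is thus congruent to $\det(h_{2(i+j)})_{0\le i,j<k}$, and the first case applies. ∎

**Example 1.** The proof does not need $|A|$ to be even. Take $K=2$, $A=\{0\}$ and $B=C=\{1\}$. Then $U=\{0,3\}$ and $v=(2,4,3,3)$. The monomial $h_2h_3^2h_4$ has coefficient $-3$ in the $4\times4$ Hankel determinant. It comes from the transposition $(0\,3)$, which is the unique matching, and from two mutually inverse 4-cycles.

We now express $V_\kappa$ through symmetric functions. From here to the end of Section IV, $k$ is any positive even integer, $t>2k$ is an integer, and

$$n=kt,\qquad e=t+\kappa(k-1).$$

For a homogeneous symmetric function $f$ of degree $n$, define

$$\Phi(f)=[x_1^e\cdots x_k^e]\;f(x_1,\dots,x_k)\,\Delta^{2\kappa}.$$

Let $p_\nu=\prod_j\sum_i x_i^{\nu_j}$. The degree of $\Delta^{2\kappa}$ in each variable is $2\kappa(k-1)<e$. Hence a monomial of $f$ that omits a variable contributes nothing to $\Phi(f)$, and

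$$\Phi(p_\nu)=0\qquad\text{if }\ell(\nu)<k. \tag{4}$$

For the list $v$ above, the numbers $e-\kappa v_i$ are positive and sum to $n$. If $\lambda$ is the partition with these parts, only the $k!$ terms of $p_\lambda$ that use every variable contribute. Therefore

$$\Phi(p_\lambda)=k!\,V_\kappa. \tag{5}$$

To treat $M_\lambda$ and $W_\lambda$ together, let $\tilde m_\lambda=\sum x_{i_1}^{\lambda_1}\cdots x_{i_\ell}^{\lambda_\ell}$, summed over tuples of distinct indices. Then

$$\langle p_\lambda\rangle=W_\lambda,\qquad \langle\tilde m_\lambda\rangle=\frac{N!}{(N-\ell)!}\,M_\lambda .$$

Call $f$ *admissible* for a partition $\lambda$ of $n$ if either $f=p_\lambda$, or $f=\tilde m_\lambda$ and $\ell(\lambda)=k$. By inclusion–exclusion, an admissible $f$ satisfies

$$f=p_\lambda+\big(\text{an integer combination of }p_\nu\text{ with }|\nu|=n,\ \ell(\nu)<k\big). \tag{6}$$

The next two sections recover $\Phi(p_\lambda)$ from averages of an admissible $f$.

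## III. Recovering the coefficient for the Jacobi and Laguerre weights

Let $P_\mu=P_\mu^{(1/\theta)}$ be the monic Jack polynomial. The box $(i,j)$, in row $i$ and column $j$, has content $\chi(i,j)=j-1-\theta(i-1)$. Write $[x]_\mu=\prod_{\square\in\mu}(x+\chi(\square))$, and let $a(\square)$ and $l(\square)$ be the arm and leg lengths. We rely on the following classical facts [14, Ch. VI.10].

- **Kadell's integral** [15] and its Laguerre limit. With $w=\theta N'$ and $z=w+\theta(N-1)+1$,

$$\langle P_\mu\rangle_{\rm Jac}=P_\mu(1^N)\frac{[w]_\mu}{[z]_\mu},\qquad
\langle P_\mu\rangle_{\rm Lag}=P_\mu(1^N)\,[w]_\mu, \tag{7}$$

  where $P_\mu(1^N)=[\theta N]_\mu\big/\prod_{\square\in\mu}\big(a(\square)+\theta l(\square)+\theta\big)$. Both averages are zero if $\ell(\mu)>N$.

- **Orthogonality.** In $k$ variables, the $P^{(1/\kappa)}_\mu$ with $\ell(\mu)\le k$ are orthogonal for the pairing given by the constant term of $f(x)g(1/x)\prod_{i\ne j}(1-x_i/x_j)^\kappa$. The others vanish. Moreover $P^{(1/\kappa)}_{(t^k)}=(x_1\cdots x_k)^t$.

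- **Dyson's constant term** [16]:

$$D_\kappa:=[(x_1\cdots x_k)^{\kappa(k-1)}]\,\Delta^{2\kappa}=(-1)^{\kappa k(k-1)/2}\,\frac{(\kappa k)!}{(\kappa!)^k}.$$

- **Duality.** The algebra automorphism $\Omega:p_r\mapsto2(-1)^{r-1}p_r$ sends $P^{(2)}_{\mu'}$ to $b_\mu P_\mu^{(1/2)}$. Here $\mu'$ is the conjugate partition and

$$b_\mu=\prod_{\square\in\mu}\frac{a(\square)+2l(\square)+2}{a(\square)+2l(\square)+1}.$$

The link between rectangular Jack polynomials and even powers of $\Delta$ is known; see [12].

### A. The unitary ($\beta=2$) and symplectic ($\beta=4$) cases

Here $\theta=\kappa$. Let $R=(t^k)$, and let $a_R(f)$ be the coefficient of $P_R$ in the Jack expansion of $f$. Up to sign, $\Phi(f)$ is the pairing of $f$ with $P_R$. So $\Phi(P_\mu)=0$ for $\mu\ne R$, while $\Phi(P_R)=D_\kappa$. It follows that $a_R=\Phi/D_\kappa$ in degree $n$. For admissible $f$, equations (4) and (6) give

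$$a_R(f)=\Phi(p_\lambda)/D_\kappa. \tag{8}$$

### B. The orthogonal case ($\beta=1$)

Here we use the conjugate rectangle $R=(k^t)$. By duality and the symplectic case,

$$b_{(t^k)}\,a_R(f)=\Phi(\Omega f)/D_2 .$$

Since $n$ is even, $\Omega p_\nu=(-2)^{\ell(\nu)}p_\nu$. For admissible $f$, equations (4) and (6) give

$$a_R(f)=\frac{(-2)^{\ell(\lambda)}}{b_{(t^k)}D_2}\,\Phi(p_\lambda). \tag{9}$$

### C. Isolating the rectangle

**Proposition 3.** *Let $f$ be admissible for $\lambda$. For the Laguerre or the Jacobi weight, $\Phi(p_\lambda)$ can be computed from the values $\langle f\rangle$ with $N=\ell(R)\in\{k,t\}$ and $N\le N'\le3n^2$. For the Jacobi weight and odd $t$, one may instead use the values with $n\le N=N'\le3n^2$. The time is polynomial in $n$ and in the total length of these values.*

*Proof.* By (8) and (9), it suffices to find $a_R(f)$. Let $R_1$ be the number of columns of $R$. Every factor of $[-R_1]_R$ is negative, so this product is nonzero.

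*Laguerre weight.* Fix $N=\ell(R)$. By (7), $\langle f\rangle$ is a polynomial in $w$ of degree at most $n$, which we find by interpolation. Evaluate it at $w=-R_1$. Terms with $\ell(\mu)>N$ vanish, and so do terms with $\mu_1>R_1$. The only partition of $n$ that remains is $R$. Since $P_R(1^N)=1$,

$$\boxed{\;\langle f\rangle_{\rm Lag}\big|_{w=-R_1}=a_R(f)\,[-R_1]_R\;}\tag{10}$$

This specialization is in the spirit of Stanley's formula for rectangular characters [17].

*Jacobi weight.* Either fix $N=\ell(R)$ or set $N=N'$. In both cases (7) makes $\langle f\rangle$ a rational function of $w$.

Every box $(i,j)$ of a partition of $n$ satisfies $ij\le n$. Hence $Q=\prod_{ij\le n}(z+\chi(i,j))$ is a common denominator, and $Q\langle f\rangle$ is a polynomial of degree at most $2n^2$. All factors of $Q$ are positive when $N'\ge n$. So the values at $n\le N'\le3n^2$ determine the rational function.

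Let $\chi_0$ be the content of the corner box $(\ell(R),R_1)$. Because $t>2k$, the boxes of content $\chi_0$ in the quadrant are

$$\big(r,\ t+\kappa(r-k)\big)\quad(\beta=2,4),\qquad \big(t+2(r-k),\ r\big)\quad(\beta=1),\qquad r=1,2,\dots$$

The corner is the box with $r=k$. A partition that contains $k$ of these boxes therefore contains $R$, and equals $R$ if its size is $n$. Thus only $\mu=R$ can contribute a pole of order $k$ at $z=-\chi_0$:

$$\boxed{\;\lim_{z\to-\chi_0}(z+\chi_0)^k\langle f\rangle_{\rm Jac}
=a_R(f)\,\frac{\big(P_R(1^N)\,[w]_R\big)\big|_{z=-\chi_0}}{\prod_{\square\in R,\ \chi(\square)\ne\chi_0}(\chi(\square)-\chi_0)}\;}\tag{11}$$

It remains to check that the numerator is nonzero. If $N=\ell(R)$, the pole is at $w=-R_1$ and the numerator is $[-R_1]_R$.

If $N=N'$, the numerator is a nonzero multiple of $[w]_R^2$ at $w=(\theta-1-\chi_0)/2$. Recall that $k$ is even and $t$ is odd.

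- For $\beta=2$, $\chi_0=t-k$ is odd, so $w\notin\mathbb Z$.
- For $\beta=4$, $\chi_0=t-2k+1$ is even, so $w\notin\mathbb Z$.
- For $\beta=1$, $\chi_0$ is an integer, so $w\notin\frac12\mathbb Z$.

Contents lie in $\mathbb Z$ in the first two cases and in $\frac12\mathbb Z$ in the third. Hence $[w]_R\ne0$. ∎

**Example 2.** Take the Jacobi weight with $\beta=2$, $N=k=2$ and $t=5$. Direct integration gives

$$M_{(5,5)}=\frac{\alpha(\alpha+1)^2(\alpha+2)}{(\alpha+5)(\alpha+6)^2(\alpha+7)},$$

$$M_{(6,4)}=\frac{\alpha(\alpha+1)^2(\alpha+2)}2\left[\frac1{(\alpha+4)(\alpha+8)}-\frac2{(\alpha+5)(\alpha+7)}+\frac1{(\alpha+6)^2}\right].$$

The double poles at $\alpha=-6$ have coefficients $-600$ and $300$. These are $300$ times the coefficients of $x_1x_2$ and $x_2^2$ in $\Delta^2$.

## IV. Recovering the coefficient for the Gaussian weight

The Gaussian weight has no second parameter to vary, so we reduce modulo a prime instead. The degree count below is of Chevalley–Warning type; compare the $\mathbb F_p$-Selberg integral [18]. Congruences are between rationals whose denominators are prime to the modulus.

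**Proposition 4.** *Let $f$ be admissible for $\lambda$, and suppose that $q=e+1$ is prime. Take $N=k$ and $u=1$ if $\beta=2,4$. Take $N=q-2k$ and $u=(-2)^{\ell(\lambda)-n/2}$ if $\beta=1$. Then*

$$\boxed{\;\langle f\rangle_{\rm Gauss}\equiv u\,\frac{\big((q-2)!!\big)^k}{Z_\kappa}\,\Phi(p_\lambda)\pmod q,\qquad Z_\kappa=\prod_{j=1}^k\frac{(\kappa j)!}{\kappa!}\;}\tag{12}$$

*The factor multiplying $\Phi(p_\lambda)$ is invertible modulo $q$.*

Invertibility follows from $q>2k$. For $\beta=1$ we have $N=t-1\ge k$, so $M_\lambda$ is defined when $\ell(\lambda)=k$. We prove (12) in two steps, writing $G_\nu(N,\theta)=\langle p_\nu\rangle_{\rm Gauss}$.

### A. The unitary and symplectic cases

Let $\mathbb E$ denote expectation over independent standard normal variables $x_1,\dots,x_k$. Mehta's integral [13] gives $\mathbb E\,\Delta^{2\kappa}=Z_\kappa$, so

$$G_\nu(k,\kappa)=\mathbb E\big(p_\nu\Delta^{2\kappa}\big)/Z_\kappa .$$

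The moment $\mathbb E\,x_1^j$ is zero for odd $j$ and $(j-1)!!$ for even $j$. It is therefore divisible by $q$ whenever $j>e=q-1$.

If $|\nu|=n$, then $p_\nu\Delta^{2\kappa}$ is an integer polynomial, homogeneous of degree $ke$. Each of its monomials other than $(x_1\cdots x_k)^e$ has an exponent larger than $e$. Hence

$$G_\nu(k,\kappa)\equiv\big((q-2)!!\big)^k\,\Phi(p_\nu)/Z_\kappa\pmod q. \tag{13}$$

Together with (4) and (6), this proves (12) for $\beta=2,4$.

### B. The orthogonal case

We use the known duality between the orthogonal and symplectic ensembles [19], and derive it in our normalization. Allow zero parts in $\nu$, each contributing a factor $p_0=N$ and counted in $\ell(\nu)$. Integration by parts along $\sum_iT_i^r\partial_i$ gives, for $r\ge0$,

$$G_{(r+1,\nu)}=\theta\sum_{a+b=r-1}G_{(a,b,\nu)}+(1-\theta)\,r\,G_{(r-1,\nu)}+\sum_j\nu_j\,G_{(\nu_1,\dots,\nu_j+r-1,\dots)} . \tag{14}$$

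This recursion lowers the degree by two. It determines every $G_\nu$ and shows that $G_\nu\in\mathbb Z[N,\theta]$. For even $|\nu|$ it also gives

$$G_\nu(N,\theta)=(-\theta)^{|\nu|/2-\ell(\nu)}\,G_\nu(-\theta N,1/\theta). \tag{15}$$

Indeed, (15) is compatible with $p_0=N$. Substituting it in (14) multiplies the three terms on the right by $\theta^{-2}$, $-\theta^{-1}$ and $1$ relative to the left side. The result is (14) with $1/\theta$ in place of $\theta$, so (15) follows by induction.

Now put $\theta=1/2$ and $N=q-2k$. Then $-\theta N\equiv k\pmod q$, and so

$$G_\nu(q-2k,\tfrac12)\equiv(-2)^{\ell(\nu)-n/2}\,G_\nu(k,2)\pmod q .$$

Equations (4), (6) and (13) complete the proof of (12). ∎

**Example 3.** For $\beta=2$, $N=k=2$ and $q=11$,

$$M_{(10,8)}=\tfrac12\big(11!!\cdot7!!+(9!!)^2\big)\equiv\tfrac12(9!!)^2\pmod{11},\qquad M_{(9,9)}=-(9!!)^2 .$$

Dividing by $\frac12(9!!)^2$ again returns the coefficients $1$ and $-2$ of $\Delta^2$, now modulo 11.

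## V. The lower bounds

### A. Proof of Theorem 1

We use the following result of Calabro, Impagliazzo, Kabanets and Paturi [7], in the form given in [8, Theorem 2.1]. Under rETH, no randomized algorithm decides in time $\exp(o(m))$ whether a formula with $m$ clauses is satisfiable, even if it is promised to have at most one satisfying assignment. As in [8], it is then enough to find the parity of the number of satisfying assignments.

Given a formula, construct $A,B,C$, then $k=2K$ and the list $v$ of Section II. By (3), the parity is determined by $V_\kappa$. For each $t>2k$, let $\lambda$ have the $k$ parts $e-\kappa v_i$. By (5), $\Phi(p_\lambda)=k!\,V_\kappa$ for every choice of $t$. Take $f=\tilde m_\lambda$ if the assumed algorithm computes $M_\lambda$, and $f=p_\lambda$ if it computes $W_\lambda$.

- For the Laguerre or Jacobi weight, apply Proposition 3 with $t=2k+1$.
- For the Gaussian weight, apply Proposition 4 to every prime $q$ with $4k<q\le c_0k\log k$, taking $t=q-1-\kappa(k-1)>2k$. We have $|k!\,V_\kappa|\le(k!)^5$. By Chebyshev's estimates, the product of these primes exceeds $2(k!)^5$ for a suitable constant $c_0$. The Chinese remainder theorem then gives $V_\kappa$.

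We have requested polynomially many averages. All of them satisfy $\ell(\lambda)\le N$, $n+N'\le m^{O(1)}$ and

$$m\le k\le s\le O(k\log k)\le m\,2^{c_1\sqrt{\log m}}$$

for a constant $c_1$ and all large $m$. With $c=c_1+1$, the exponent in (1) is at most $m\,2^{-\sqrt{\log m}}=o(m)$.

Repeating each request $O(\log m)$ times and taking the majority makes the total error probability less than $1/3$. The remaining work is polynomial in $m$ and in the length of the answers. An algorithm with running time (1) would thus decide the formula in time $\exp(o(m))$, contrary to rETH.

The two simpler bounds follow from $n\le s^2$ and $N\le s$. For symmetric cavities, use the second option of Proposition 3, where $n=k(2k+1)=m^{2+o(1)}$ and $N\le3n^2$. ∎

### B. Proof of Theorem 2

Take $A,B,C$ from Proposition 1, and now let $k=|A|\le K$. For an integer $t\ge200kK$, put $X=\lfloor t/7\rfloor$. Let $\lambda$ have $3k$ parts of three kinds:

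$$X+2ka\quad(a\in A),\qquad 2X+2kb\quad(b\in B),\qquad t-3X-2kc\quad(c\in C).$$

These are positive and sum to $kt$. The scaling by $2k$ follows [9].

A term of $p_\lambda(x_1,\dots,x_k)$ distributes the parts among the variables. It contributes to $\Phi$ only if every exponent is within $\kappa(k-1)<2k$ of $t$. Each of the following collections has sum at least $t+X-8kK\ge t+2k$:

- two parts of the third kind;
- one part of the third kind and two of the second;
- one part of the third kind, one of the second and two of the first.

Applying the pigeonhole principle in this order, every variable receives exactly one part of each kind. Its exponent is then $t+2k(a+b-c)$, which forces $a+b=c$. Each such term contributes $D_\kappa$. With $C^!$ defined in the same way as $v^!$, we obtain

$$\Phi(p_\lambda)=D_\kappa\;k!\;C^!\;\mathcal N(A,B,C).$$

For the Laguerre and Jacobi weights, Proposition 3 recovers this integer from values of $W_\lambda$, with $t=200kK$. For the Gaussian weight, use Proposition 4 with the primes between $200kK+2k$ and a sufficiently large constant multiple of $kK$. Their product exceeds $2(2k)!\,(k!)^3\ge2|\Phi(p_\lambda)|$.

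This counts satisfying assignments using polynomially many values of $W_\lambda$, and so proves #P-hardness. Since $n=O(k^2K)\le m^{3+o(1)}$, the stated running time would decide 3-SAT deterministically in time $\exp(o(m))$. By the sparsification lemma [6], that contradicts the deterministic hypothesis. ∎

## VI. Conclusions

Under rETH, the worst-case cost of an exact nonlinear average of degree $n$ is $\exp(n^{1/2+o(1)})$ in all nine ensembles, up to polynomial factors in the dimensions. In this sense the expansion of Luque and Vivo is optimal, although each of its Jack averages is an explicit product.

Our bounds concern exact values and growing degree. They do not address approximation, other values of $\beta$, or Jacobi weights with a factor $(1-x)^{\gamma-1}$, $\gamma\ne1$. We do not know whether the loss $2^{c\sqrt{\log s}}$ in (1) can be reduced to a power of $\log s$. It is also open whether the exponent $1/2$ follows from the deterministic hypothesis.

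## Appendix A: Numerical matching with almost linear entries

We prove Proposition 1. The construction combines three classical ideas: the actual and dummy copies of Garey and Johnson [20], Behrend's spheres [21], and Beneš routing [22]. Average-free sets of Behrend type have been used in lower bounds for subset sum and scheduling [23].

### 1. From a formula to exact cover

An *exact cover* of a set system is a choice of sets that contains each element exactly once. We give each element $E$ a nonzero charge $\epsilon(E)$, so that the charges in every set sum to zero.

Create one element of charge $-3$ for each clause. If a variable $x$ occurs $r$ times, number its occurrences by $i\in\mathbb Z/r$ and create elements $(x,i)$ of charge $1$.

For each clause and each of its seven satisfying assignments, create a set of four elements. It contains the element of the clause. For each variable $x$ of the clause, appearing there as occurrence $i$, it contains $(x,i)$ if $x$ is assigned true and $(x,i-1)$ otherwise.

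An exact cover chooses one assignment per clause. Let $b_i\in\{0,1\}$ be the value given to occurrence $i$ of $x$. The element $(x,i)$ is covered $b_i+1-b_{i+1}$ times, so all the $b_i$ must agree. Hence exact covers correspond bijectively to satisfying assignments.

There are $7m$ sets and $4m$ elements. The charges of all the elements sum to zero. The bipartite incidence graph has no isolated vertex and has maximum degree at most 8.

### 2. Making the incidences local

Let $d$ be the least integer with $2^{d^2}\ge7m$, and put $L=2^d$. The grid $\Gamma=\{0,\dots,L-1\}^d$ satisfies

$$7m\le|\Gamma|\le7m\,2^{2d},\qquad d=O(\sqrt{\log m}).$$

Place a token at each point of $\Gamma$. Any permutation of the tokens can be carried out in $2d-1$ rounds, each of which permutes tokens within the lines parallel to one axis.

To see this, induct on the dimension with $L$ fixed. Dimension one is trivial. Otherwise write $\Gamma=\{0,\dots,L-1\}\times Y$. For each token, join its initial and final $Y$-coordinates in a bipartite multigraph on two copies of $Y$. This graph is $L$-regular, so by König's theorem it has a proper edge colouring with $L$ colours, computable in polynomial time. First move each token so that its first coordinate is its colour. Then route the $L$ slices in parallel by induction. Finally correct the first coordinates.

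Let the tokens travel straight along their lines in unit steps. A point is visited at most $L$ times per round, hence at most $(2d-1)L$ times in all.

Place the sets at distinct points of $\Gamma$, and likewise the elements. By König's theorem the incidence graph splits into eight matchings. Extend each matching to a permutation of $\Gamma$ and route it as above. Each incidence $(S,E)$ then has a walk $y_0,\dots,y_g$ from the position of $S$ to that of $E$. Replace this edge of the incidence graph by the path

$$S,\ E'_0,S'_0,E''_0,S''_0,\ \dots,\ E'_g,S'_g,E''_g,S''_g,\ E .$$

The four new vertices with index $j$ are placed at $y_j$. The $E'_j$ and $E''_j$ are new elements, with charges $\epsilon(E)$ and $-\epsilon(E)$. The $S'_j$ and $S''_j$ are new two-element sets.

In an exact cover, the new elements force all $S''_j$ to be chosen if $S$ is, and all $S'_j$ to be chosen otherwise. So the number of exact covers is unchanged. Every set still has total charge zero, and so does the whole system. In addition:

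- incident vertices are at Euclidean distance at most 1;
- each point carries at most $2+32(2d-1)L\le\rho:=64dL$ vertices.

### 3. Labels with no accidental sums

Number the vertices at each point from $0$ to at most $\rho-1$. Give vertex number $i$ at the point $y$ the tag

$$\tau=2i+\big((y_1+\dots+y_d)\bmod2\big).$$

Distinct vertices at distance at most 1 have distinct tags.

Use the mixed radix system with $d+3$ bases $(2L,\dots,2L,\,2dL^2,\,2\rho,\,2\rho)$. A set $S$ or an element $E$, with position $y$ and tag $\tau$, receives the integer with digits

$$\xi(S)=(y_1,\dots,y_d,\,|y|^2,\,\tau,\,0),\qquad \eta(E)=(y_1,\dots,y_d,\,|y|^2,\,0,\,\tau).$$

Both maps are injective. No carry occurs in a sum $\xi(S)+\eta(E)$, and every such sum is less than

$$K_0=(2L)^d\cdot2dL^2\cdot4\rho^2=m\,2^{O(\sqrt{\log m})}.$$

**Lemma.** *If $E\in S$ and $\xi(\hat S)+\eta(\hat E)=\xi(S)+\eta(E)$ for some set $\hat S$ and some element $\hat E$, then $\hat S=S$ and $\hat E=E$.*

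*Proof.* Let $y,y',x,x'$ be the positions of $S,E,\hat S,\hat E$. Comparing digits gives

$$x+x'=y+y',\qquad |x|^2+|x'|^2=|y|^2+|y'|^2 .$$

By the parallelogram law, $|x-x'|=|y-y'|\le1$. Also $x-x'\equiv y-y'\pmod 2$ in each coordinate. Thus $x-x'=\pm(y-y')$, and $\{x,x'\}=\{y,y'\}$.

So $\hat S$ is within distance 1 of $S$. It has the same tag, and hence $\hat S=S$. The same argument gives $\hat E=E$. ∎

### 4. From exact cover to numerical matching

List the elements of each set $S$ as $E_1,\dots,E_r$, with positive charges first. Here $r$ is 2 or 4. The partial sums $\sigma_j=\epsilon(E_1)+\dots+\epsilon(E_j)$ lie in $\{0,1,2,3\}$. They are distinct for $0\le j<r$, and $\sigma_r=\sigma_0=0$. With $j$ taken modulo $r$, define

$$a_{S,j}=10\big(K_0-\xi(S)\big)+\sigma_j,\qquad b_{S,j}=10\big(\xi(S)+\eta(E_j)\big)+3-\sigma_{j-1},$$

$$c_E=10\big(K_0+\eta(E)\big)+3,\qquad \bar c_E=c_E+\epsilon(E).$$

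The $a_{S,j}$ are distinct. The $b_{S,j}$ are distinct by the Lemma. The numbers $c_E$ and $\bar c_E$ are all distinct as well.

Let $A$ consist of the $a_{S,j}$ and $B$ of the $b_{S,j}$, and put $K=10K_0+10$. For each element $E$, lying in $\deg E$ sets, let $C$ contain $c_E$ once and $\bar c_E$ with multiplicity $\deg E-1$. Then $|A|=|B|=|C|$ is the number of incidences, which is even.

Suppose that $a_{\hat S,i}+b_{S,j}$ equals $c_{\hat E}$ or $\bar c_{\hat E}$. On both sides, the term added to the multiple of 10 lies in $\{0,\dots,6\}$. Hence

$$\xi(\hat S)+\eta(\hat E)=\xi(S)+\eta(E_j).$$

By the Lemma, $\hat S=S$ and $\hat E=E_j$. Comparing last digits gives $\sigma_i=\sigma_{j-1}$ or $\sigma_i=\sigma_j$. So the only possible pairs are

$$a_{S,j-1}+b_{S,j}=c_{E_j},\qquad a_{S,j}+b_{S,j}=\bar c_{E_j}.$$

These pairs form disjoint cycles, one of length $2r$ for each set $S$. Each cycle has exactly two perfect matchings. One produces the sums $c_E$, $E\in S$; we say that it chooses $S$. The other produces the sums $\bar c_E$, $E\in S$.

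The resulting multiset of sums is $C$ exactly when each element lies in one chosen set. Therefore $\mathcal N(A,B,C)$ is the number of exact covers.

Finally, every entry of $C$ is a sum $a+b$, so it lies in $[0,2K-2]$. The matching that chooses no set gives

$$\sum A+\sum B=\sum_E(\deg E)\,\bar c_E=\sum C+\sum_E\epsilon(E)=\sum C .$$

This proves Proposition 1. ∎

## Appendix B: The upper bounds

These bounds are standard and are included for comparison with Theorem 1.

There are $\exp(O(\sqrt n))$ partitions of size at most $n$. The transition matrix from power sums to monomial functions is obtained by multiplying by one $p_r$ at a time. The Jack basis then follows by Gram–Schmidt orthogonalization. Both steps, and the matrix inversions, take time polynomial in the number of partitions.

Formula (7) now gives the Jacobi and Laguerre averages; for the Jacobi weight this is the method of [1]. Tabulating (14) gives the Gaussian averages. In every case the total time is $\exp(O(\sqrt n))\,(\log 2N')^{O(1)}$.

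For $\beta=2$, pad $\lambda$ with zeros to length $N$. Ryser's formula [24] gives

$$N!\,M_\lambda=\sum_{I\subseteq\{1,\dots,N\}}(-1)^{N-|I|}\Big\langle\prod_{j=1}^N\sum_{i\in I}T_j^{\lambda_i}\Big\rangle .$$

By Heine's identity, each average is a ratio of two Hankel determinants. So the $N!$ determinants of [1] can be reduced to $2^N$. Under rETH, Theorem 1 rules out a further reduction of the cost to $\exp(N^{1-\varepsilon})(n+N')^{O(1)}$.
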